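# The Critical Gain of Resilient Self-Triggered Consensus with Ternary Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the self-triggered mean subsequence reduced protocol of Matsume, Wang, and Ishii, designed for up to $F\ge1$ malicious agents, and show that its sleeping periods can be exploited. Let the gain $\gamma$ bound the total weight that an agent gives to its neighbors. For every $\gamma\in(0,1)$ and $r\ge2F+1$, we construct an $r$-robust directed graph with uniform weights and no delays on which one malicious agent makes the worst-case consensus error infinite, whatever the sensitivity parameter. We then consider the worst case over $(2F+1)$-robust networks of $n$ agents, with $F$ fixed. The critical gain for a finite error is $(2+o(1))/n$. For $\gamma=\kappa/n$ with fixed $\kappa<2$ and delays up to $T$, the error that remains as the sensitivity parameter tends to zero is $(1+o(1))\,nT/(2-\kappa)$.

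## I. INTRODUCTION

Agents that coordinate over a network must often save communication and withstand misbehaving neighbors at the same time. Mean subsequence reduced (MSR) algorithms address the second need by discarding extreme values, and their success is governed by graph robustness [1]. Self-triggered control addresses the first by letting each agent decide how long to sleep.

De Persis and Frasca [2] combined self-triggering with inputs in $\{-1,0,1\}$ for fault-free undirected networks. Their agents poll their neighbors and sleep for a fixed fraction of the mean disagreement. Senejohnny et al. [3] gave a resilient version with sensitivity parameter $\varepsilon$ and error $3\varepsilon$, assuming that any two regular agents have $3F+1$ common neighbors. Wang and Ishii [4] treated robust graphs in discrete time, with prescribed triggering thresholds.

Matsume, Wang, and Ishii [5] replaced polling by broadcasting and considered all $(2F+1)$-robust directed graphs; see also the survey [6]. Their error bound is of order $\varepsilon\omega^{-(\tau+1)n}$, where $\omega$ is the smallest weight and $\tau$ bounds the number of updates in the network during one sleep plus one delay. This suggests that a small $\varepsilon$ gives any desired accuracy. However, $\tau$ is not a property of the network. It depends on $\varepsilon$, on the initial states, and on the adversary.

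In this paper, we determine what this protocol guarantees when only the delays of the links are bounded. For small gains, we prove an error bound that is free of $\tau$ and linear in the delay (Theorem 1). We show that no level of robustness can replace the restriction on the gain (Theorem 2). For $(2F+1)$-robust graphs with $F$ fixed, both the gain threshold and the delay term of our bound are asymptotically optimal in the worst case, including their constants (Theorem 3).

The attacks work as follows. Just before an agent would be forced away from an extreme value, the adversary shows it a large disagreement. The agent then leaves on a long silent move, and its neighbors keep using the extreme value that it last sent. Two ingredients are known: averaging can fail under unbounded asynchrony [7], and a broadcasting adversary can show different values to agents that update at different times [8]. Here the protocol itself produces the asynchrony, even if all clocks start together and the links have no delay.

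Section II states the problem. Section III proves the upper bound, and Section IV constructs the attacks. Section V evaluates the bounds, and Section VI concludes.

## II. PROBLEM FORMULATION

### A. Preliminaries on graphs

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $n$ nodes. Node $i$ *hears* the nodes in $\mathcal N_i=\{j:(j,i)\in\mathcal E\}$, which are its neighbors.

**Definition 1** ([1]). Given $r$, call a nonempty set of nodes *closed* if none of its nodes has $r$ or more neighbors outside it. The graph is *$r$-robust* if it has no two disjoint closed sets.

The complete graph on $2r-1$ nodes is $r$-robust. Adding edges preserves $r$-robustness, and so does adding a node that hears at least $r$ existing nodes [1].

### B. Self-triggered protocol

A *network* is a graph with constant edge weights satisfying
$$a_{ij}\ge\alpha>0,\qquad \sum_{j\in\mathcal N_i}a_{ij}\le\gamma<1 .$$
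We call $\gamma$ its *gain*.

The protocol is Algorithm 1 of [5]. A regular agent has dynamics $\dot x_i=u_i$. It stores the last value $\hat x_j$ received from each neighbor, initially $x_j(0)$. Messages arrive in order, with delay at most $T\ge0$. All agents wake up at time $0$, and at each wake-up agent $i$ acts as follows.

1. It broadcasts $x_i$. An unchanged value need not be sent.
2. It discards the $F$ largest stored values above $x_i$ and the $F$ smallest below $x_i$. On a side with fewer than $F$ values, it discards all of them. With $\mathcal M_i$ the set of retained neighbors, it computes
$$\mathrm{ave}_i=\sum_{j\in\mathcal M_i}a_{ij}(\hat x_j-x_i).$$
3. If $|\mathrm{ave}_i|<\varepsilon$, it rests for time $\varepsilon$. Otherwise it applies $u_i=\mathrm{sign}(\mathrm{ave}_i)$ for time $|\mathrm{ave}_i|$. Then it wakes up again.

We call each such rest or move a *step*.

### C. Adversarial model and error level

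At most $F\ge1$ agents are *malicious*. They know the network and all states. They may broadcast arbitrary values at arbitrary times, but each broadcast carries the same value to all receivers. The other agents form the regular set $\mathcal R$.

**Definition 2.** The error of an execution is
$$\Delta=\limsup_{t\to\infty}\max_{i,j\in\mathcal R}|x_i(t)-x_j(t)|.$$
The *error level* $c(\varepsilon,T)$ of a network is the supremum of $\Delta$ over all initial states, delays, and choices and behaviors of the malicious agents.

## III. RESILIENT CONSENSUS UNDER SMALL GAINS

**Theorem 1.** Let the network be $r$-robust with $r\ge2F+1$, and put
$$N=\Big\lceil\frac{n-1}{r-2F}\Big\rceil,\qquad \omega=\min\{\alpha,1-\gamma\}.$$
The regular states remain in the convex hull of their initial values. If $N\gamma<2$, then
$$c(\varepsilon,T)\le\frac{NT+(3N+9)\,\omega^{-N}\varepsilon}{2-N\gamma}.\tag{1}$$

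**Proof.** We treat safety first and then consensus.

*1) Safety condition.* At most $F$ neighbors are malicious. Hence every retained value lies in the convex hull of $x_i$ and the stored regular values. A move ends at a convex combination of $x_i$ and retained values, so safety follows by induction. In particular, the durations of the steps are bounded.

*2) Consensus condition.* Let $\overline x=\max_{i\in\mathcal R}\limsup_t x_i(t)$ and $\underline x=\min_{i\in\mathcal R}\liminf_t x_i(t)$.

**Step 1. The extreme agents stop.** For any $\zeta>0$, all regular states and retained values are eventually at most $\overline x+\zeta$. An upward move of length $\mu\ge\varepsilon$ from $x$ then satisfies $\mu\le\gamma(\overline x+\zeta-x)$. It therefore ends at or below $\overline x+\zeta-(1-\gamma)\varepsilon/\gamma$.

An agent that moves infinitely often makes infinitely many upward moves, so its upper limit is less than $\overline x$. Likewise, its lower limit exceeds $\underline x$. Thus, from some time on, one regular agent rests at $\overline x$, one rests at $\underline x$, and all regular states and retained values lie in $[\underline x,\overline x]$. In particular, $\Delta=\overline x-\underline x$.

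From now on we consider only sufficiently late times. Every step then lasts at most $\theta=\max\{\varepsilon,\gamma\Delta\}$. A regular value used at time $s$ was the sender's state at one of its wake-ups in $[s-T-\theta,s]$.

**Step 2. A high agent had high neighbors.** Call $\overline x-x$ the depth of $x$, and define
$$\delta_0=0,\qquad\delta_{k+1}=(\delta_k+\varepsilon)/\omega,\qquad W=T+\theta+\delta_N .$$
Suppose that a regular agent $i$ has depth at most $\delta_k$ at a wake-up $s$, where $k<N$. We claim that all but at most $2F$ of its neighbors are regular and have depth at most $\delta_{k+1}$ at some wake-up in $[s-W,s]$.

Consider the last step of $i$ before $s$ that is not downward. Let it run from time $s_0$ to $s_1$ and from depth $d_0$ to $d_1$. The agent descends at unit speed on $[s_1,s]$, so $s-s_1\le\delta_k-d_1$. Let $\hat d_j$ be the depths of the values retained at $s_0$. Then
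$$\Big(1-\sum_{j\in\mathcal M_i}a_{ij}\Big)d_0+\sum_{j\in\mathcal M_i}a_{ij}\hat d_j=d_0-\mathrm{ave}_i\le d_1+\varepsilon .$$
All terms on the left are nonnegative. Hence $d_0$ and all $\hat d_j$ are at most $(d_1+\varepsilon)/\omega\le\delta_{k+1}$. Also $s_1-s_0\le\max\{\varepsilon,d_0\}\le(d_1+\varepsilon)/\omega$, which gives $s-s_0\le\delta_{k+1}$.

Values discarded from above have depth less than $d_0$. So only the at most $F$ values discarded from below can be deeper than $\delta_{k+1}$. Excluding these and the malicious neighbors proves the claim.

**Step 3. Some agent travels between the two extremes.** Fix a late wake-up $t$ of the agent resting at $\overline x$, and a time $t'$ to be chosen. For $0\le k\le N$, define two sets of regular agents:

- $\mathcal H_k^+$ contains those with $x_i\ge\overline x-\delta_k$ at some wake-up in $[t-kW,\,t]$.
- $\mathcal H_k^-$ contains those with $x_i\le\underline x+\delta_k$ at some wake-up in $[t'-\varepsilon-kW,\,t']$.

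These sets are nonempty and increase with $k$. By Step 2 and its mirror image, if one of them is not closed, then its successor has at least $r-2F$ more elements.

Since $1+N(r-2F)\ge n$ and $\mathcal V$ is closed, there is a first index $p\le N$ for which $\mathcal H_p^+$ is closed. It satisfies $|\mathcal H_p^+|\ge1+p(r-2F)$. Choose $t'$ so that the time windows of $\mathcal H_p^+$ and $\mathcal H_{N-p}^-$ have the same midpoint.

If these two sets were disjoint, robustness would imply that none of $\mathcal H_0^-,\dots,\mathcal H_{N-p}^-$ is closed. We would then have
$$|\mathcal H_p^+|+|\mathcal H_{N-p}^-|\ge2+N(r-2F)>n,$$
which is impossible. So some agent belongs to both sets. It covers a distance of at least $\Delta-2\delta_N$ in time at most $(NW+\varepsilon)/2$. Its speed is at most one, and therefore
$$2\Delta\le N(T+\theta)+(N+4)\delta_N+\varepsilon .\tag{2}$$
Finally, $\theta\le\gamma\Delta+\varepsilon$, and $\delta_N\le2\omega^{-N}\varepsilon$ because $\omega\le1/2$. Substituting into (2) gives (1). $\square$

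Step 1 and the use of the speed limit follow ideas of [3]. Growing two sets backward in time until they meet is familiar from rooted networks [9]. Centering the two windows yields the constant $2$, which Theorem 3 shows to be optimal.

The proof also applies if every move is cut off after a fixed time $\theta\ge\varepsilon$. Then (2) bounds the error for every $\gamma<1$. Thus the infinite errors found below are caused by sleeps that grow with the disagreement.

## IV. SLEEP ATTACKS

### A. Building blocks

Our networks have three kinds of regular agents. Each of them hears all malicious agents, in addition to the neighbors listed here.

- A *puppet* hears exactly $F$ upper anchors, exactly $F$ lower anchors, and at least one other puppet.
- An *upper gate* hears exactly $F$ upper anchors and $F+1$ *inputs*. The inputs are puppets or gates, with equal weights of sum $b$.
- An *upper anchor* hears at least $F+1$ *taps* and possibly other upper anchors. The taps are puppets or gates, with equal weights of sum $\beta$.

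Lower gates and anchors are defined symmetrically. At each puppet and gate, the malicious agents have total weight at least $\eta$. We require
$$4\beta<(1-\gamma)\eta .\tag{3}$$

Fix $D>0$, and put $\rho=4\varepsilon/\eta$, $D^+=D+\rho$, and $D^-=-\rho$. The attacks maintain the following invariant, which then also holds for the stored regular values.

**(I)** Upper anchors lie above $D^+$, lower anchors below $D^-$, puppets in $[0,D]$, and gates in $(D^-,D^+)$.

If (I) holds forever, then $\Delta>D$. A value is *high* if it is at least $D$. We discuss only the upper side, since the lower side follows by the reflection $x\mapsto D-x$.

The *phase* of a wake-up is its time modulo $\varepsilon$. The attacks also maintain a second invariant.

**(II)** After time $0$, no two regular agents ever use the same phase.

Under (II), the agents wake up one at a time. Just before each wake-up, all malicious agents broadcast, without delay, a common value $z$ chosen for that wake-up. This takes at most $n$ broadcasts per time $\varepsilon$ from each of them.

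Steps whose duration is a multiple of $\varepsilon$ preserve (II). Suppose next that $z$ may be chosen anywhere in an open interval on which $\mathrm{ave}_i$ is affine and strictly increasing in $z$. Then either some choice makes the agent rest, or all but countably many choices lead to an unused phase. In both cases (II) can be preserved. We call such an interval *free*.

**Lemma 1.** Assume (I). Let a puppet wake up at state $x$, and let $w=\sum_j a_{ij}(\hat x_j-x)$, summed over its puppet neighbors. The adversary can make $\mathrm{ave}_i=\mu$ whenever
$$-\eta x-4\varepsilon<\mu-w<\eta(D-x)+4\varepsilon .\tag{4}$$

**Proof.** For $z\in(D^-,D^+)$, exactly the anchors are discarded. Thus $\mathrm{ave}_i=\eta_i(z-x)+w$ with $\eta_i\ge\eta$. Now use $\eta\rho=4\varepsilon$. $\square$

**Lemma 2.** Assume (I).

(a) For an upper anchor at $x$, the interval $(D^+,x)$ is free. If $z$ lies in it and all but at most $F$ stored taps are high, then the step ends above $D^+$.

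(b) For an upper gate at depth $d=D^+-x$, the interval $(D^+-d/2,D^+)$ is free, and any $z$ in it keeps the gate in $(D^-,D^+)$. Suppose also that some stored input has depth at most $Y$, and put $f(Y)=4bY/\eta+\rho/2$. If $d>f(Y)$, the gate moves up. If $d\le f(Y)$, its step ends at depth at most $f(Y)$.

**Proof.** (a) The $F$ smallest stored values are taps, so $z$ is retained and the interval is free. Under the stated condition, all retained taps are high. With $e=x-D^+$, we get $-\mathrm{ave}_i\le\gamma e+\beta\rho$. For a downward move of length $\mu\ge\varepsilon$, (3) gives
$$\gamma(e-\mu)\ge(1-\gamma)\mu-\beta\rho>0 .$$

(b) The values discarded from above are exactly the anchors. So $z$ is retained, the interval is free, and all retained values lie in $(D^-,D^+)$. At most $F$ inputs are deeper than $\max\{Y,d\}$, and these are discarded. Hence $\mathrm{ave}_i\ge\eta d/2-bY$. If $d\ge2(bY+\varepsilon)/\eta$, the gate moves up. Otherwise its new depth is less than $2(bY+\varepsilon)/\eta+bY\le f(Y)$. $\square$

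After time $0$, anchors and gates are always shown values from these free intervals.

A *pattern* is a periodic trajectory in $[0,D]$, made of steps whose wake-ups lie in $\varepsilon\mathbb Z$. The next lemma shows that any patterns can be set up from the simultaneous start.

**Lemma 3.** Fix the network, $D$, and a time $t_1$. There is a bounded set of initial states with the following property for all sufficiently small $\varepsilon$. Given patterns $\xi_i$ of period $\Pi$ for the puppets, some execution from this set satisfies (I) and (II) for all steps begun by time $t_1$. In it, each puppet follows $\xi_i(t-\varphi_i)$ for $2D+\Pi\le t\le t_1$, with distinct $\varphi_i\in[0,\varepsilon)$. The same set works if $D$ is changed by at most $\varepsilon$.

**Proof.** Start the upper anchors in $(B,2B)$, the lower anchors in the reflected interval, and all other agents in $(D/3,2D/3)$.

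An upper anchor that begins a step by time $t_1$ ends it above $(1-\gamma)(B-t_1)-\rho$. Choose $B$, independently of $\varepsilon$, so that this exceeds $D+3D/\eta$. Until time $t_1$, a puppet then retains any $z$ with $|z-x|\le2D/\eta$. So the adversary can impose on it any step within $[0,D]$.

Near an initial state with distinct coordinates, each $\mathrm{ave}_i(0)$ is a linear form in the initial values. It has exactly one negative coefficient, that of $x_i$, and at least two positive ones. Hence the forms $\mathrm{ave}_i(0)$ and $\mathrm{ave}_i(0)\pm\mathrm{ave}_j(0)$, $i\ne j$, are nonzero. Take a small closed ball of such initial states on which all $|\mathrm{ave}_i(0)|$ exceed a positive constant. For $\varepsilon$ below this constant, almost every point of the ball gives distinct phases at the end of the first steps.

After its first step, a puppet is still in $(D/3,2D/3)$. Let $x^*$ be the value of its pattern at some wake-up. Send the puppet to $x^*$ in two moves, through a turning point in $(0,D/4)$ if $x^*\ge D/2$ and in $(3D/4,D)$ otherwise. Both resulting wake-up times are nonconstant affine functions of the turning point. Choose that point so that both phases are unused, and reserve them for this puppet. Let $\varphi_i$ be the second phase.

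The puppet arrives by time $2D$. It rests for at most one period, until the chosen wake-up of $\xi_i(t-\varphi_i)$ occurs, and then follows its pattern. $\square$

In both constructions below, $\Pi$ stays bounded as $\varepsilon\to0$, and we fix $t_1>2D+T+3\Pi$. By induction over the wake-ups after $t_1$, the attack continues forever provided that the patterns satisfy (4) and the taps satisfy the condition of Lemma 2(a).

When $T=0$, multiplying states, times, and $\varepsilon$ by a common factor maps executions to executions. Consequently,
$$c(\varepsilon,0)>D\ \text{ for arbitrarily small }\varepsilon\quad\Longrightarrow\quad c(\varepsilon,0)=\infty\ \text{ for all }\varepsilon>0.\tag{5}$$

### B. No level of robustness suffices

**Theorem 2.** For all $F\ge1$, $r\ge2F+1$, and $\gamma\in(0,1)$, there is an $r$-robust graph such that, with the weights $a_{ij}=\gamma/|\mathcal N_i|$, we have $c(\varepsilon,0)=\infty$ for every $\varepsilon>0$. One malicious agent suffices.

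**Proof.** A core oscillates between $0$ and $D$. A chain of layers shortens its excursions until the anchors can discard them.

*1) The graph.* Let $\eta=\gamma/(3r)$, $p=\lceil4/\eta\rceil$, and $k_j=2p^2+2jp$ for $0\le j<r$. Start with a complete *core* of $2r-1$ nodes. Add upper layers $0,1,\dots,k_{r-1}$ of $r$ nodes each. The nodes of layer $0$ hear $r$ core nodes, and those of layer $k\ge1$ hear all of layer $k-1$.

Add $q=\lceil12r^2/(1-\gamma)\rceil$ upper anchors. They hear one another and $r$ taps, one from each layer $k_j$. Add lower layers and anchors in the same way, and one malicious node that hears and is heard by all others. Finally, let each core and layer node hear $F$ upper and $F$ lower anchors.

The graph is $r$-robust by Section II-A. The core and layer nodes are puppets with at most $3r$ neighbors, so their malicious weight is at least $\eta$. There are no gates. Since $\beta=r\gamma/(q+r)$, condition (3) holds.

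*2) The patterns.* Fix $D$, put $\sigma=D/p$ and $h=\sigma/p$, and take an arbitrarily small $\varepsilon$ with $h\in2\varepsilon\mathbb Z$. Then $\sigma\le\eta D/4$ and $h\le\eta\sigma/4$. All patterns have period $2D$, and we describe them by the depth $d=D-x$.

The core has depth $\min\{s,2D-s\}$ for $s\in[0,2D]$ and wakes up at every multiple of $\varepsilon$. For $s\in[kh,kh+2D]$, upper layer $k$ has depth
$$d_k(s)=\max\{0,\min\{s-kh,\ e_k-s\}\},\qquad e_k=\max\{2D,\ kh+2\sigma\}.$$
It wakes up at every multiple of $\varepsilon$ except during one long move on $(kh,kh+\sigma)$. The lower layers use the reflected patterns shifted by time $D$. This transformation leaves the core pattern unchanged.

In terms of depth, (4) reads
$$-\eta(D-d)-4\varepsilon<\mu+\sum_j a_{ij}(\hat d_j-d)<\eta d+4\varepsilon .\tag{6}$$

For the core and layer $0$, we have $|\hat d_j-d|\le\varepsilon$. Also $|\mu|\le\varepsilon$, except for $\mu=-\sigma$ at $d=0$. So (6) holds.

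Now let a node of layer $k\ge1$ wake up at pattern time $s$. The pattern times of its neighbors differ from $s$ by less than $\varepsilon$. There are two cases.

**Case 1.** $(k-1)h<s\le kh$. Layer $k-1$ is on its long move, so $\hat d_j=0$. Also $d=0$ and $\mu\in\{0,-\sigma\}$. Hence (6) holds.

**Case 2.** $kh+\sigma\le s\le(k-1)h+2D$. Here $|\mu|\le\varepsilon$, $|\hat d_j-d_{k-1}(s)|\le\varepsilon$, and $|d_{k-1}(s)-d_k(s)|\le h$.

- If $d_{k-1}(s)>d_k(s)$, then $d=s-kh\ge\sigma$, because $e_{k-1}\le e_k$. So $h\le\eta d$.
- If $d_{k-1}(s)<d_k(s)$, then $e_{k-1}<e_k$, which forces $e_k=kh+2\sigma$ and $d\le\sigma$. So $h\le\eta(D-d)$.

In both situations, and when the two depths are equal, (6) follows.

*3) The anchors.* We have $k_jh=2D+2j\sigma$. The value last sent by the tap in layer $k_j$ is therefore high, except at pattern times in $[(2j+1)\sigma,(2j+2)\sigma]$ modulo $2D$. Since $r\le p$, these $r$ intervals are separated by gaps of at least $\sigma>\varepsilon$. At any time, at most one tap is not high, so Lemma 2(a) applies.

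Thus (I) holds forever, and (5) completes the proof. $\square$

This does not contradict the conditional statement of [5, Theorem 1]. In our executions, a long move spans on the order of $\sigma/\varepsilon$ updates of other agents, so $\tau$ grows as $\varepsilon$ decreases. It does show that this theorem cannot be used to choose $\varepsilon$ for a prescribed error level.

The discussion after that theorem also states that $(F+1,F+1)$-robustness suffices when there is no delay. Every $(2F+1)$-robust graph is $(F+1,F+1)$-robust [4, Lemma 1]. So the statement fails for this protocol if "no delay" refers to the links alone.

### C. Tightness of the gain threshold and the delay term

**Theorem 3.** Let $K\ge F+2$ be an integer, let $L\ge2F+2$ be even, and let $n\ge K(L+2)+3F$. Put $m=(K-2)L$. Suppose that $\gamma\in(0,1)$, $T\ge0$, and $D>0$ satisfy
$$2D<m(\gamma D+T).\tag{7}$$
Then there is a $(2F+1)$-robust network with $n$ nodes and gain $\gamma$ such that $c(\varepsilon,T)>D$ for all sufficiently small $\varepsilon$. The attack uses $F$ malicious agents, constant delays, and initial states bounded independently of $\varepsilon$.

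**Proof.** A wave travels around a ring and advances by one node per sleep plus delay. Chains of gates pass its crest to the upper anchors and its trough to the lower ones.

We may assume $n=K(L+2)+3F$. Any further nodes can hear the existing ones without being heard, which preserves robustness and does not affect the attack.

*1) The graph.* Take $F$ upper anchors, $F$ lower anchors, and $F$ malicious nodes that hear everyone. Take a ring of puppets $v_i$, $i\in\mathbb Z/KL\mathbb Z$, in which the only puppet heard by $v_i$ is $v_{i-1}$.

For $1\le k\le K$, the upper gate $g_k$ has the inputs $v_{kL},\dots,v_{kL+F-1}$ and $g_{k-1}$, where $g_0$ stands for $v_{L+F}$. The taps of each upper anchor are $g_{K-F},\dots,g_K$. Anchors do not hear one another. The lower side is built in the same way, with all ring indices increased by $L/2$. An upper gate and a lower gate then have no regular neighbor in common.

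*2) Robustness.* First let $\mathcal S$ be a closed set of regular nodes. Each of its nodes has at most $F$ regular neighbors outside $\mathcal S$. So every anchor or gate in $\mathcal S$ has a tap or input in $\mathcal S$. Following these backward, we find a ring node in $\mathcal S$.

Every ring node in $\mathcal S$ has at least $F+1$ of its $2F+1$ regular neighbors in $\mathcal S$. Therefore one of the following holds:

- (i) $\mathcal S$ contains at least $F+1$ anchors.
- (ii) $\mathcal S$ contains exactly $F$ anchors and the whole ring.

There are only $2F$ anchors, so any two such sets intersect.

Moreover, $|\mathcal S|\ge2F+1$. This is clear in case (ii). In case (i), $\mathcal S$ contains anchors of both kinds, and hence an upper and a lower gate. Each of these gates has at least $F+1$ neighbors in $\mathcal S$, and they share none.

A closed set containing a malicious node omits at most $2F$ nodes. It thus has at least $2F+1$ elements and meets every set of that size. Hence the graph is $(2F+1)$-robust.

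*3) The weights.* Let $\eta=\gamma-(2F+1)\alpha$. Edges from malicious nodes to puppets and gates have weight $\eta/F$, and all other edges have weight $\alpha$. Then $b=\beta=(F+1)\alpha$. Put $\lambda=9bD/\eta$. By (7), we can fix $\alpha<\gamma/n$ so small that (3) holds and
$$\alpha<\eta^2/2,\qquad b<\eta/8,\qquad m(\eta D+T)/2>D+3K\lambda .$$
These inequalities persist when we round $D$ up to a multiple of a small $\varepsilon$. After doing so, define
$$\sigma=\varepsilon\lfloor\eta D/\varepsilon\rfloor,\quad T_0=\varepsilon\lfloor T/\varepsilon\rfloor,\quad h=\sigma+T_0-\varepsilon,\quad\Pi=KLh .$$
The ring edges have delay $T_0$, and all other edges have none. For small $\varepsilon$, we have $\alpha D\le\eta\sigma$ and
$$\Pi/2-D=Lh+mh/2-D\ge Lh+3K\lambda+3\varepsilon .\tag{8}$$

*4) The wave.* Define $\xi(s)=\max\{D-s,0\}$ on $[0,\Pi/2]$, and extend it by $\xi(s+\Pi/2)=D-\xi(s)$. This pattern wakes up at all multiples of $\varepsilon$, except during the long moves on $(0,\sigma)$ and $(\Pi/2,\Pi/2+\sigma)$ modulo $\Pi$. Let $v_i$ follow $\xi(t-ih-\varphi_i)$.

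Suppose that $v_i$ wakes up at pattern time $s$. By symmetry, we may assume $s\in[\sigma,\Pi/2]$. It uses the last value that $v_{i-1}$ sent before pattern time $s+\ell$, where
$$\ell=h-T_0+\varphi_i-\varphi_{i-1}\in(\sigma-2\varepsilon,\sigma).$$
There is no wake-up in $(\Pi/2,\Pi/2+\sigma)$, so this value is $\xi(s')$ for some $s'\in[s,\Pi/2]$. It lies in $[0,x]$, where $x=\xi(s)\le D-\sigma$. Thus $0\le-w\le\alpha x$.

If $s<\Pi/2$, then $\mu\in\{-\varepsilon,0\}$ and
$$-\varepsilon\le\mu-w\le\alpha D\le\eta\sigma\le\eta(D-x).$$
If $s=\Pi/2$, then $x=w=0$ and $\mu=\sigma\le\eta D$. In both cases (4) holds.

*5) The gates and anchors.* Apply Lemma 2(b) with $Y=D+2\rho$, which is always allowed. For small $\varepsilon$, we have $f(Y)\le\lambda$ and $\varepsilon\le\lambda$. So from time $2D$ on, each upper gate stays within $\lambda$ of $D^+$, and its steps last at most $\lambda$.

Next apply the lemma with $Y=\rho$, noting that $f(\rho)\le\rho$. Suppose that an input stays high during some time interval. The gate wakes up within time $\lambda$. It then rises for at most time $\lambda$ before waking up at a high state, and it stays high for the rest of the interval. So its broadcast value is high throughout the interval, except possibly for the first $3\lambda$ time units.

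By induction along the chain, $g_K$ is seen as high at time $t$ whenever some $v_{kL}$ has been seen as high throughout $[t-3K\lambda,t]$. The nodes $v_{kL}$ rest at $D$ during intervals of length $\Pi/2-D$, and consecutive intervals start at most $Lh+\varepsilon$ apart. By (8), a suitable $k$ exists for every $t\ge t_1$.

Hence at most $F$ taps of an upper anchor fail to be high, and Lemma 2(a) applies. The invariant (I) holds forever, so $\Delta>D$. $\square$

To compare the bounds, consider all $(2F+1)$-robust networks with $n$ nodes and gain $\gamma$. The *critical gain* $\gamma^*(n)$ is the supremum of the $\gamma$ for which all of them have a finite error level for all $\varepsilon$ and $T$. The *error floor* $c^*(n,\gamma,T)$ is the supremum of $\liminf_{\varepsilon\to0}c(\varepsilon,T)$ over these networks.

**Corollary 1.** Let $n\ge(3F+8)^2$ and $n'=n-6\sqrt n$. Then
$$\frac2{n-1}\le\gamma^*(n)\le\frac2{n'} .$$
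For $\gamma<2/(n-1)$, we also have
$$\frac{n'T}{2-n'\gamma}\le c^*(n,\gamma,T)\le\frac{(n-1)T}{2-(n-1)\gamma}.$$

**Proof.** Theorem 1 with $N=n-1$ gives the first and last inequalities. For the other two, take $L=2\lceil\sqrt n/2\rceil$ and $K=\lfloor(n-3F)/(L+2)\rfloor$. Then $\sqrt n-6\le K\le\sqrt n$, so Theorem 3 applies, with
$$m\ge n-3F-3L-2K-2\ge n-5\sqrt n-3F-8\ge n'.$$
If $\gamma>2/n'$, then (7) holds with $T=0$, and (5) gives an infinite error level for every $\varepsilon$. If $\gamma<2/(n-1)$, then (7) holds for every $D$ with $0<D<n'T/(2-n'\gamma)$. $\square$

## V. NUMERICAL EXAMPLE

We evaluate the bounds for $F=1$. For $n=100$, Theorem 3 applies with $K=8$ and $L=10$, so $m=60$. The critical gain lies between $2/99$ and $1/30$. With the safe gain $\gamma=0.01$ and the delay bound $T=0.1$, the error floor lies between $4.28$ and $9.81$.

For $n=10^4$, the choice $K=119$ and $L=82$ gives $m=9594$. The critical gain then lies between $2.00\times10^{-4}$ and $2.09\times10^{-4}$.

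## VI. CONCLUSION

We have determined, to leading order for fixed $F$, the critical gain and the error floor of the self-triggered protocol of [5] on $(2F+1)$-robust networks. Robustness alone gives no finite error level, while a gain below $2/(n-1)$ or a cap on the sleeping time does. The lower bounds are worst-case results for this protocol on directed graphs. They use an adversary that times its broadcasts to the wake-ups, and the sharp constants use nonuniform weights. The exact constant for $r>2F+1$ remains open.
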